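# Analysis of the Number of Restarts Needed for Finding Exact and Approximate Vertex Covers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Restarts rescue simple search heuristics on some vertex cover instances and fail on others. This paper determines how many runs the random local search (RLS) algorithm needs in the worst case when each run starts from the full cover. Let $k$ be the size of a minimum cover. On every graph, a run finds a minimum cover with probability at least $(2/3)^k$, and this bound is attained. For every fixed approximation ratio between one and two, the exact exponential rate of the worst case success probability is derived. Forests of equal stars attain it. In particular, restarted RLS finds a 1.5-approximation in $O(1.00904^k n\log n)$ expected fitness evaluations, whereas the best previous bound, for a problem-specific algorithm, has base $1.01657$. Finally, the standard (1+1)-EA with uniform initialization and restarts is shown to find a minimum cover of every graph in $O(2.9^k n\log n)$ expected evaluations.**

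***Index Terms*—Evolutionary algorithms, parameterized approximation, random local search, restart strategies, vertex cover.**

## I. Introduction

Evolutionary algorithms (EAs) are often run several times, and the best solution is kept. Oliveto, He, and Yao [1] studied this practice for vertex cover. A single complete bipartite graph can trap RLS or the (1+1)-EA in a very poor cover [2], but a few restarts avoid the trap. On the other hand, their instance class $B_{h,l}$ chains many bipartite traps together. On it, polynomially many runs from the full cover cannot achieve a ratio much below two.

This leaves a quantitative question. *For a given approximation ratio, which graphs require the most restarts, and how many do they require?* The traps of $B_{h,l}$ are almost independent. In a general graph they may overlap, and one wrong step may create new ones, so much harder instances are conceivable.

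For RLS started from the full cover, it is proved here that such interactions do not increase the exponential rate. Measured against the minimum cover size $k$, the hardest instances consist of $k$ independent traps, each of them a star. The number of leaves depends only on the ratio sought. The worst case expected number of runs is exactly $(3/2)^k$ for a minimum cover. For a fixed ratio $1<\rho<2$ it is $e^{(R(\rho-1)+o(1))k}$, where $R$ is the explicit function (1) below.

The answer changes the comparison with problem-specific algorithms. In polynomial time, RLS does not improve on their guarantees [1]. For fixed ratios below two, however, the known algorithms need time exponential in $k$, and the bases can be compared. Table I lists all the ratios tabulated by Kulik and Shachnai [3], whose bounds are, to our knowledge, the best published at these ratios. RLS has the smaller base at every listed ratio from 1.2 upward. It needs to know neither $k$ nor $\rho$, and it sees the graph only through fitness values. At ratio 1.1, finishing the runs with an exact algorithm gives base $1.1541$, which improves the remaining entry.

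**Table I.** Bases of the exponential running times for ratio $\rho$. The RLS column is $e^{R(\rho-1)}$, rounded up.

| $\rho$ | Randomized branching [3] | RLS restarted from the full cover | Leaves per worst case star |
|---|---|---|---|
| 1.1 | 1.160 | 1.1615 | 2 |
| 1.2 | 1.096 | **1.0752** | 3 |
| 1.3 | 1.058 | **1.0374** | 4 |
| 1.4 | 1.0331 | **1.0189** | 6 |
| 1.5 | 1.0166 | **1.00904** | 8 |
| 1.666 | 1.0043 | **1.00208** | 14 |
| 1.75 | 1.0016 | **1.00078** | 20 |
| 1.8 | 1.00073 | **1.00038** | 26 |
| 1.9 | 1.000083 | **1.000042** | 56 |

For minimum covers, the resulting bound of $O(1.5^k n\log n)$ evaluations improves the $O(2^k n^2\log n)$ bound known for an EA with a specially designed operator [4]. The analysis of minimum covers is also extended, with larger bases, to the unmodified (1+1)-EA.

Section II gives the definitions and discusses earlier work. Section III analyzes the star instances. Section IV proves the matching guarantees for RLS on arbitrary graphs, and Section V treats the (1+1)-EA.

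## II. Preliminaries

### A. Vertex Cover Problem and the Algorithms

The input $G=(V,E)$ is a simple graph with $n$ nodes and at least one edge. A *cover* is a set of nodes meeting every edge. The minimum cover size of a graph $H$ is $\tau(H)$, and $k=\tau(G)$. The set of nodes with a neighbor in $I$ is $N(I)$, and $N[I]=I\cup N(I)$.

Both algorithms minimize the usual fitness function [1], [5]
$$f(X)=|X|+w\cdot\bigl|\{e\in E: e\cap X=\emptyset\}\bigr|,\qquad X\subseteq V.$$
The penalty satisfies $w>n$, so every cover is fitter than every infeasible set. In each iteration, RLS flips the membership of one uniformly chosen node. The (1+1)-EA flips each node independently with probability $p$, the standard choice being $p=1/n$. The offspring is accepted unless its fitness is worse.

As in [1], the initial set is the *full cover* $V$, the *empty set*, or a *uniform* random set. A *restart strategy* performs independent runs and keeps the best solution.

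A cover $X$ will be described by the independent set $I=V\setminus X$. Following [1], the nodes of $N(I)$ are called *blocked* and those of $V\setminus N[I]$ are called *free*. The *free graph* is $H=G-N[I]$. From a cover, RLS accepts exactly the flips of free nodes. Each accepted step therefore picks a uniform node $v$ of $H$, blocks its neighbors, and replaces $H$ by $H-N_H[v]$. The run is *complete* when $H$ has no nodes.

### B. Related Work

Kratsch and Neumann [6] proved the first bounds of the form $g(k)n^{O(1)}$ for EAs on vertex cover. Their algorithms are multiobjective, and they reach base 4 by including a linear program in the fitness. Branson and Sutton [4] reached base 2 with a jump-and-repair operator. Kearney, Neumann, and Sutton [7] obtained parameterized bounds for the standard (1+1)-EA, with and without restarts, on random graphs with a planted cover. The results below hold for all graphs.

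A complete run of RLS from the full cover is the random greedy construction of a maximal independent set. Veldt [8] proved that the resulting cover has expected size at most $2k$. His proof plays the two endpoints of each edge against each other, and the double counting (3) below is in the same spirit. Cai [9] proved a success probability of $2^{-k}$ for an algorithm that likewise picks random nodes and excludes them from the cover. These are the closest predecessors of Theorems 2 and 3.

Among problem-specific algorithms, Brankovic and Fernau [10] obtained ratio 1.5 with base $1.0883$. Kulik and Shachnai [3] lowered this to $1.01657$. The idea of analyzing a repeated randomized approximation algorithm through large deviations is theirs. Esmer and Kulik [11] combined random sampling with an exact algorithm, and Section IV-C follows their scheme.

Other methods are preferable at the two ends of the range of ratios. Harris and Narayanaswamy [12] find a cover of size at most $j$, if one exists, in time $1.25284^j n^{O(1)}$. Manurangsi and Trevisan [13] treat ratios tending to two, and no improvement is claimed in that limit.

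The proofs use exponential changes of measure and Azuma's inequality, both of which are classical [14].

## III. Star Instance Class

The graph $F_{a,k}$, for $a\ge2$, is the disjoint union of $k$ stars with $a$ leaves each. Its minimum cover consists of the $k$ centers. For $0\le\beta<1$, define
$$R_a(\beta)=\sup_{\mu\ge0}\left(\ln\frac{a+1}{a+e^{-\mu(a-1)}}-\beta\mu\right),\qquad R(\beta)=\max_{a\ge2}R_a(\beta).\tag{1}$$

Put $x=1/(a+1)$ and $q=\beta/(a-1)$. Optimizing over $\mu$ gives $R_a(\beta)=0$ if $q\ge x$, and otherwise
$$R_a(\beta)=q\ln\frac qx+(1-q)\ln\frac{1-q}{1-x}.$$
Thus $R_a(\beta)>0$ for large $a$. Since $R_a(\beta)\le\ln(1+1/a)$, the maximum in (1) exists and is positive. As a bounded supremum of affine functions, $R$ is convex and hence continuous on $(0,1)$.

The entries of Table I can be checked by comparing neighboring values of $a$. Indeed, for $0<q<x$, the derivative of $R_a(\beta)$ with respect to $x$ has the sign of
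$$1-2x-\frac{\theta\ln(1/\theta)}{1-\theta},\qquad\text{where }\theta=\frac{\beta(1-x)}{1-(2+\beta)x}.$$
This expression decreases in $x$, so $R_a(\beta)$ is unimodal in $a$.

**Theorem 1:** Let $a\ge2$ and $0\le\beta<1$. With any of the three initializations, a run of RLS of any length on $F_{a,k}$ finds a cover of size at most $(1+\beta)k$ with probability at most $e^{-kR_a(\beta)}$. In particular, it finds the minimum cover of $F_{2,k}$ with probability at most $(2/3)^k$.

*Proof:* The fitness never increases, so it suffices to consider the limit of an infinite run. Generate the flips by independent Poisson clocks of equal rate at the nodes. Acceptance of a flip depends only on its own star, so the stars evolve independently. Call a star *trapped* if it ends with its leaves in the cover and its center outside.

Suppose that $j$ nodes of a star are initially outside $X$. If $j=0$, the star is trapped exactly when its center is flipped first. This has probability $1/(a+1)$.

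Now let $j\ge1$. Once the center is in $X$ and some leaf is not, the center stays in $X$ forever. While the center is outside $X$, leaves can enter $X$ but cannot leave it. So the star is trapped exactly when the center is among the $j$ nodes and is the last of them to be selected for the first time. This has probability $\frac{j}{a+1}\cdot\frac1j=\frac1{a+1}$.

The final cover therefore has size $k+(a-1)B$, where $B$ is binomial with parameters $k$ and $1/(a+1)$. For every $\mu\ge0$, Markov's inequality gives
$$\Pr\bigl((a-1)B\le\beta k\bigr)\le e^{\mu\beta k}\left(\frac{a+e^{-\mu(a-1)}}{a+1}\right)^k.$$
Taking the infimum over $\mu$ proves the claim. ■

## IV. Random Local Search on Arbitrary Graphs

Throughout this section, runs start from the full cover. The restart strategy begins a new run every $\lceil2n(1+\ln n)\rceil$ iterations.

### A. Minimum Covers

**Theorem 2:** On every graph, a complete run of RLS from the full cover finds a minimum cover with probability at least $(2/3)^k$. Equality holds for $F_{2,k}$. The restart strategy finds a minimum cover in $O(1.5^k n\log n)$ expected evaluations.

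The proof needs a measure of the damage done by one step.

**Definition 1 (Gain and Loss):** Let $v$ be a node of degree $d(v)$ in a graph $H$. Its *gain* and *loss* are
$$g(v)=\tau(H)-\tau(H-N_H[v]),\qquad \ell(v)=d(v)-g(v).$$

**Definition 2 (Safe Set):** An independent set of $H$ is *safe* if it is contained in a maximum independent set of $H$. A node $v$ is safe if $\{v\}$ is.

The largest independent set containing $v$ falls short of the maximum by exactly $\ell(v)$. Hence $\ell(v)\ge0$, with equality exactly for safe nodes. During a run, gains and losses are taken in the current free graph. Summing over the accepted steps shows that, at all times,
$$|N(I)|+\tau(H)=k+\text{total loss so far}.\tag{2}$$

**Lemma 1:** Let $C$ be a minimum cover of $H$, let $U=V(H)\setminus C$, and let $a(u)$ be the number of neighbors of $u\in C$ in $U$.

1) If $v\in U$, then $g(v)=d(v)$ and $\ell(v)=0$.
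2) If $u\in C$, then $g(u)\ge1$ and $0\le\ell(u)\le a(u)-1$.

In particular, every unsafe node has at least two neighbors in $U$. Moreover,
$$\sum_{v\in U}d(v)=\sum_{u\in C}a(u).\tag{3}$$

*Proof:* For any node $v$, the set $C\setminus N_H[v]$ covers $H-N_H[v]$. Thus $g(v)\ge|C\cap N_H[v]|$. This quantity is $d(v)$ if $v\in U$, and it is $1+d(v)-a(v)$ if $v\in C$. Together with $\ell\ge0$, this gives both statements. Each side of (3) counts the edges between $U$ and $C$. ■

**Lemma 2:** Conditioned on any sequence of accepted nodes forming a complete run, the run is complete within $2n(1+\ln n)$ iterations with probability at least $1/2$.

*Proof:* When $m$ nodes are free, the wait for an accepted step has mean $n/m$ and is independent of the node accepted. The values of $m$ strictly decrease. The conditional expected length is thus at most $n(1+\ln n)$, and Markov's inequality applies. ■

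*Proof of Theorem 2:* Let $P(H)$ be the probability that a run with free graph $H$ incurs no further loss. The bound $P(H)\ge(2/3)^{\tau(H)}$ is proved by induction on the number $m$ of nodes of $H$. It is trivial for $m=0$.

A safe node $v$ reduces $\tau$ by $d(v)$, so
$$P(H)\ge\left(\frac23\right)^{\tau(H)}\frac1m\sum_{v\text{ safe}}\left(\frac32\right)^{d(v)}.$$
By Bernoulli's inequality and Lemma 1,
$$\sum_{v\text{ safe}}\left(\frac32\right)^{d(v)}\ge\#\{\text{safe nodes}\}+\frac12\sum_{u\in C}a(u)\ge m.$$
This completes the induction. Equality for $F_{2,k}$ follows from Theorem 1. By Lemma 2, each run of the restart strategy succeeds with probability at least $\frac12(2/3)^k$. ■

### B. Approximate Covers

The next theorem matches Theorem 1 at every fixed ratio between one and two.

**Theorem 3:** Fix $0<\beta<1$. On every graph, a complete run of RLS from the full cover finds a cover of size at most $(1+\beta)k$ with probability at least
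$$e^{-(R(\beta)+o(1))k}.$$
The $o(1)$ term tends to zero as $k\to\infty$, uniformly over all graphs. For every fixed $\varepsilon>0$, the restart strategy finds such a cover in $O(e^{(R(\beta)+\varepsilon)k}n\log n)$ expected evaluations.

The run will be compared with a *steered* process, which exists only in the analysis. Per unit of gain, this process should lose at most about $\beta$, and its likelihood relative to RLS should grow by a factor of at most about $e^{R(\beta)}$. Lemma 3 achieves both aims in expectation for one step, by choosing the change of measure separately for each free graph. Lemma 4 combines the steps.

For fixed $0<\beta<1$ and $\varepsilon>0$, write
$$R=R(\beta),\qquad A=\lceil1/R\rceil,\qquad L=1+\lceil(\ln k)/R\rceil.$$

**Lemma 3:** Let $H$ have $m\ge1$ nodes, none of them isolated, and let $\tau(H)\le k$. There are a distribution $Q$ on its nodes, a number $\mu\in[0,R/\varepsilon]$, and functions $\gamma,\lambda$ on the support of $Q$ with the following properties, where $s=\lambda-\beta\gamma$.

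1) On the support, $1\le\gamma(v)\le\min\{g(v),L\}$ and $\ell(v)\le\lambda(v)\le A$.
2) On the support, $mQ(v)\le\exp(R\gamma(v)-\mu s(v))$.
3) $\mu E_Q[s]\ge0$ and $E_Q[s]\le\varepsilon E_Q[\gamma]$.

*Proof:* Use the notation of Lemma 1. The support is $W=U\cup\{u\in C:a(u)\le A\}$. Set
$$\begin{aligned}\gamma(v)&=\min\{d(v),L\},&\lambda(v)&=0&&\text{for }v\in U,\\ \gamma(u)&=1,&\lambda(u)&=a(u)-1&&\text{for }u\in W\cap C.\end{aligned}$$
Property 1) follows from Lemma 1.

For $\mu\ge0$, put $c=e^{R+\beta\mu}$ and
$$Z(\mu)=\frac1m\sum_{v\in W}e^{R\gamma(v)-\mu s(v)}=\frac1m\sum_{v\in W}c^{\gamma(v)}e^{-\mu\lambda(v)}.$$
The main point is that $Z(\mu)\ge1$ for every $\mu\ge0$.

Each $v\in U$ satisfies $c^{\gamma(v)}\ge1+d(v)(c-1)$. For $d(v)\le L$ this is Bernoulli's inequality. Otherwise it follows from
$$c^L-1\ge c^{L-1}(c-1)\ge k(c-1)\ge d(v)(c-1),$$
where the last step uses $N_H(v)\subseteq C$. By (3),
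$$mZ(\mu)\ge|U|+\sum_{u\in C}\Bigl(a(u)(c-1)+\mathbf 1_{\{a(u)\le A\}}\,c\,e^{-\mu(a(u)-1)}\Bigr).$$

Consider a summand with $a=a(u)\ge1$. If $a>A$, it is at least $aR\ge1$. If $a\le A$, it is at least one because
$$c\,\bigl(a+e^{-\mu(a-1)}\bigr)\ge a+1.$$
This inequality is trivial for $a=1$, and it holds for $a\ge2$ by the definition (1) of $R$. Hence $mZ(\mu)\ge|U|+|C|=m$.

Now let $\mu$ minimize $Z$ on $[0,R/\varepsilon]$, and define
$$Q(v)=\frac{e^{R\gamma(v)-\mu s(v)}}{mZ(\mu)}\qquad(v\in W).$$
Property 2) holds because $Z(\mu)\ge1$.

For property 3), note that $E_Q[s]=-Z'(\mu)/Z(\mu)$. If $\mu=0$, then $E_Q[s]\le0$. If $\mu$ is an interior point, then $E_Q[s]=0$. The property holds in both cases. If $\mu=R/\varepsilon$, then $E_Q[s]\ge0$. Moreover, the entropy of $Q$ is at most $\ln m$, so
$$0\le E_Q[\ln(mQ)]\le R\,E_Q[\gamma]-\frac R\varepsilon E_Q[s].$$
This gives the remaining inequality. ■

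The following lemma also covers partial runs, which are needed in Section IV-C.

**Lemma 4:** Fix $0<\beta<1$, $0<\sigma\le1$, and $\varepsilon>0$. Let $k$ be sufficiently large in terms of these constants. Stop RLS when its free graph first satisfies $\tau(H)\le(1-\sigma)k$. With probability at least $\frac12e^{-(\sigma R(\beta)+2\varepsilon)k}$, the total loss at that time is at most $(\sigma\beta+3\varepsilon)k$.

*Proof:* Isolated nodes of the free graph have zero gain and loss and block nothing. They may therefore be discarded as they appear. In its $t$th remaining step, RLS chooses uniformly among the $m_t$ nonisolated free nodes.

The steered process instead uses the distribution $Q_t$ that Lemma 3 gives for the current graph, and it has the same stopping rule. Let $v_t$ be its choice, and let $\mu_t,\gamma_t,\lambda_t,s_t$ be the associated values.

Each step reduces $\tau(H)$ by at least $\gamma_t\ge1$. The gains before the last step sum to less than $\sigma k$. So there are at most $k$ steps, and
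$$\Gamma:=\sum_t\gamma_t\le\sigma k+L.$$

By property 3), the partial sums of
$$Y_1=\sum_t(s_t-\varepsilon\gamma_t)\qquad\text{and}\qquad Y_2=-\sum_t\mu_ts_t$$
are supermartingales for the steered process. Their increments are $O(\log k)$ in absolute value, with constants depending only on $\beta$ and $\varepsilon$. By Azuma's inequality, each sum exceeds $\varepsilon k$ with probability at most $e^{-\Omega(k/\log^2k)}$. For large $k$, the event $\mathcal E=\{Y_1\le\varepsilon k,\ Y_2\le\varepsilon k\}$ thus has steered probability at least $1/2$.

On $\mathcal E$, the total loss is at most
$$\sum_t\lambda_t=Y_1+(\beta+\varepsilon)\Gamma\le(\sigma\beta+3\varepsilon)k.$$
For each sequence of choices in $\mathcal E$, property 2) bounds the ratio of its steered probability to its probability under RLS:
$$\prod_t m_tQ_t(v_t)\le e^{R\Gamma+Y_2}\le e^{(\sigma R+2\varepsilon)k}.$$
Summing over these sequences proves the lemma. ■

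*Proof of Theorem 3:* Apply Lemma 4 with $\sigma=1$ and with $\beta-3\varepsilon>0$ in place of $\beta$. No loss occurs once $\tau(H)=0$. By (2), for large $k$ the final cover has size at most $(1+\beta)k$ with probability at least
$$\tfrac12e^{-(R(\beta-3\varepsilon)+2\varepsilon)k}.$$
Since $\varepsilon$ is arbitrarily small and $R$ is continuous, the first statement follows. The second follows from Lemma 2, with Theorem 2 covering bounded $k$. ■

### C. Ratios Close to One

For small $\beta$ it pays to hand the free graph to an exact algorithm. Unlike the other algorithms in this paper, the resulting hybrid reads the graph directly.

**Theorem 4:** Fix $0<\beta\le0.12$. Given $G$ and $k=\tau(G)$, a cover of size at most $(1+\beta)k$ can be found with probability at least $1/2$ in time
$$\bigl(1.25284\cdot0.44^{\beta}\bigr)^k n^{O(1)}.$$

For comparison, the same exact algorithm combined with edge sampling gives base $1.25284\cdot0.74716^\beta$ in [11, Theorem 3.6]. If only an upper bound on $k$ is given, all values up to it can be tried.

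*Proof:* Bounded $k$ is handled exactly. Otherwise, let $\sigma=\beta/0.12$ and $\kappa=1.25284$. After each accepted step of RLS, use the algorithm of [12] to test whether $\tau(H)\le(1-\sigma)k$. At the first positive answer, compute a minimum cover of $H$ and return its union with $N(I)$. One such trial takes time $\kappa^{(1-\sigma)k}n^{O(1)}$, since the accepted steps can be sampled directly. By (2), it returns a cover whose size is $k$ plus the total loss.

Apply Lemma 4 with $0.12-3\varepsilon/\sigma$ in place of $\beta$, for a small $\varepsilon$. By continuity of $R$, for any fixed $\delta>0$ and large $k$, a trial succeeds with probability at least $e^{-(\sigma R(0.12)+\delta)k}$. Independent repetitions therefore take total time
$$\exp\Bigl(\bigl(\sigma R(0.12)+(1-\sigma)\ln\kappa+\delta\bigr)k\Bigr)n^{O(1)}.$$
The maximum defining $R(0.12)$ is attained at $a=3$ and is less than $0.12664$. As $\ln\kappa>0.22541$, the coefficient of $k$ is at most $\ln\kappa-0.823\beta+\delta$. For small $\delta$, this is less than $\ln\kappa+\beta\ln0.44$. ■

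## V. The (1+1)-EA on Arbitrary Graphs

The (1+1)-EA can remove several nodes from the cover at once. In the same iteration it can put other nodes back, which undoes earlier progress. The following theorem bounds the cost of these effects.

**Theorem 5:** Let $n\ge15$ and $p=\chi/n$, where $0<\chi\le1$ is a constant. Put $b=\frac32e^{\chi/3}$ and $T=10(1+\ln n)/p$. On every graph, the (1+1)-EA finds a minimum cover within $T$ iterations with probability at least

1) $\frac12(ek)^{-20}\,b^{-k}$ from the full cover;
2) $\frac12(ek)^{-20}\,(2\sqrt b)^{-k}$ from a uniform initial set.

**Corollary 1:** With a restart every $\lceil T\rceil$ iterations, the standard (1+1)-EA finds a minimum cover in $O(2.9^k n\log n)$ expected evaluations under uniform initialization. From the full cover the bound is $O(2.1^k n\log n)$, and it becomes $O(1.78^k n\log n)$ for $p=1/(2n)$.

Lemma 5 extends the counting argument of Theorem 2 to simultaneous removals. Lemma 6 then accounts for the nodes that are put back.

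**Lemma 5:** Let $\varphi(0),\varphi(1),\dots$ be positive numbers with $\varphi(j+1)\le\varphi(j)/5$ for all $j$. In every graph $H$,
$$\sum_{S\text{ safe}}(3/2)^{|N_H(S)|}\varphi(|S|)\ \ge\sum_{S\text{ independent}}\varphi(|S|).$$

*Proof:* Use induction on the number of nodes, for all such sequences simultaneously. The case of no nodes is trivial. The sequence $\psi(j)=\varphi(j+1)/(j+1)$ also satisfies the hypothesis. Let $\omega(v)$ be the sum of $\psi(|S|)$ over all independent sets $S$ of $H-N_H[v]$.

Counting each nonempty set once for each of its elements shows that the right side equals $\varphi(0)+\sum_v\omega(v)$. A set $S\ni v$ is safe exactly when $v$ is safe and $S\setminus\{v\}$ is safe in $H-N_H[v]$. By the same counting and the induction hypothesis, the left side is at least
$$\varphi(0)+\sum_{v\text{ safe}}(3/2)^{d(v)}\omega(v).$$
With $U$ as in Lemma 1, it remains to prove
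$$\sum_{v\in U}\bigl((3/2)^{d(v)}-1\bigr)\omega(v)\ge\sum_{u\text{ unsafe}}\omega(u).\tag{4}$$

Adding a node to a graph multiplies the sum of $\psi(|S|)$ over its independent sets by a factor between $1$ and $6/5$. If $u$ is adjacent to $v$, then $H-N_H[u]$ has at most $d(v)-1$ nodes outside $H-N_H[v]$. Hence $\omega(u)\le(6/5)^{d(v)-1}\omega(v)$.

For $d\ge1$, the inequality of arithmetic and geometric means gives
$$(3/2)^d-1=\frac12\sum_{i=0}^{d-1}(3/2)^i\ge\frac d2(3/2)^{(d-1)/2}\ge\frac d2(6/5)^{d-1}.$$
So the term of $v$ in (4) is at least $\frac12\sum_{u\in N_H(v)}\omega(u)$. Every unsafe node has at least two neighbors in $U$, and (4) follows. ■

Let $\alpha=n-k$, $z=p/(1-p)$, and $y=1+zk/3$. Then $z\alpha\le\chi\le1$, and a mutation flips any specified set of exactly $j$ nodes with probability $(1-p)^nz^j$. For a safe set $I$ of $G$, define
$$\Phi(I)=(3/2)^{|N(I)|-k}\,y^{|I|-\alpha}.$$
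This potential increases under inclusion and equals one on maximum independent sets. Also, $\Phi(\emptyset)\ge b^{-k}$, because $y^\alpha\le e^{\chi k/3}$.

Suppose the current set $I$ is safe, so that $|N(I)|\le k$. Adapting a term of [1], call an accepted mutation an *inversion* if it removes a blocked node from the cover. The other accepted mutations are exactly the *moves*
$$I'=(I\setminus D)\cup S,\qquad D\subseteq I,\quad S\text{ independent in the free graph }H,\quad|D|\le|S|.$$
Call a move *safe* if $S$ is safe in $H$. In that case $I\cup S$ and $I'$ are safe in $G$. A mutation is *good* if it is a safe move or is rejected. For a rejected mutation, $I'=I$.

**Lemma 6:** Under the assumptions of Theorem 5, every safe set $I$ satisfies
$$K(I):=E\left[\mathbf 1_{\text{good}}\,\frac{\Phi(I')}{\Phi(I)}\right]\ge1-kp^2.$$

*Proof:* Assign each blocked node to one of its neighbors in $I$. An inversion must flip some blocked node together with its assigned neighbor. Inversions therefore have total probability at most $kp^2$.

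Let $h_v$ be the number of nodes assigned to $v\in I$, and put $r_v=(2/3)^{h_v}$. Bernoulli's inequality gives
$$\sum_{v\in I}z(1-r_v)\le zk/3=y-1.\tag{5}$$
After a safe move, the nodes assigned to $I\setminus D$ are still blocked, and those of $N_H(S)$ are newly blocked. Thus
$$\frac{\Phi(I')}{\Phi(I)}\ge(3/2)^{|N_H(S)|}\,y^{|S|-|D|}\prod_{v\in D}r_v.\tag{6}$$

Next it is shown that, for every $j\ge0$,
$$\sum_{D\subseteq I,\ |D|\le j}z^{|D|}y^{j-|D|}\prod_{v\in D}r_v\ \ge\sum_{D\subseteq I,\ |D|\le j}z^{|D|}=:B_j.\tag{7}$$
Write $\preceq$ for coefficientwise comparison of power series in $t$. Since $1+zt\preceq(1+zr_vt)(1+z(1-r_v)t)$,
$$\frac{(1+zt)^{|I|}}{1-t}\preceq\prod_{v\in I}(1+zr_vt)\cdot\frac{\prod_{v\in I}(1+z(1-r_v)t)}{1-t}\preceq\frac{\prod_{v\in I}(1+zr_vt)}{1-yt}.$$
The second comparison holds because, by (5), the coefficient of $t^j$ in the middle fraction is at most $\sum_{i\le j}(y-1)^i\le y^j$. Comparing the coefficients of $t^j$ at the two ends gives (7).

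Put $\varphi(j)=z^jB_j$. Since $1\le B_j\le(1+z)^\alpha\le e$ and $z\le1/14$, this sequence satisfies the hypothesis of Lemma 5. By (6), (7), and that lemma, the safe moves contribute at least
$$(1-p)^n\sum_{S\text{ safe in }H}(3/2)^{|N_H(S)|}\varphi(|S|)\ \ge\ (1-p)^n\sum_{S\text{ independent in }H}\varphi(|S|)$$
to $K(I)$. The right side is the total probability of all moves. Adding the rejected mutations shows that $K(I)$ is at least the probability that no inversion occurs. ■

*Proof of Theorem 5:* Suppose the run starts from a safe set $I_0$. Define a steered chain that uses only good mutations, each with its original probability multiplied by $\Phi(I')/(\Phi(I)K(I))$. The chain stops when $|I|=\alpha$.

First, its length is bounded. Let $i=\alpha-|I|\ge1$, and let $M$ be the contribution to $K(I)$ of the safe moves with $S\ne\emptyset$ and $D=\emptyset$. The free graph has at least $i$ safe nodes, so $M\ge ip(1-p)^{n-1}\ge ip/e$.

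Mutations leaving $I$ unchanged contribute at most one to $K(I)$. Safe moves with $|D|=|S|\ge1$ contribute at most $M$, because $\Phi(I')\le\Phi(I\cup S)$ and $\binom{|I|}{j}z^j\le1$ for all $j$. All other good mutations increase $|I|$. The steered chain therefore increases $|I|$ with probability at least
$$\frac{M}{1+2M}\ge\frac{ip}{e+2ip}\ge\frac{ip}5.$$
It never decreases $|I|$, so its expected length is at most $5(1+\ln n)/p$. With probability at least $1/2$, it stops within $T$ iterations.

Consider any sequence of mutations on which this happens. The potential ratios telescope, and the final potential is one. By Lemma 6, the probability of the sequence under the (1+1)-EA is at least its steered probability times $\Phi(I_0)(1-kp^2)^T$. Since $kp^2\le1/2$ and $(1+\ln x)/x$ decreases for $x\ge1$,
$$(1-kp^2)^T\ge e^{-2kp^2T}\ge e^{-20k(1+\ln n)/n}\ge(ek)^{-20}.$$
The success probability is thus at least $\frac12(ek)^{-20}\Phi(I_0)$. Taking $I_0=\emptyset$ proves statement 1).

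For statement 2), fix a minimum cover $C$ of $G$. With probability $2^{-k}$ the initial search point contains $C$. Conditioned on this, $I_0$ is a uniform subset of $V\setminus C$ and is safe. Every node of $C$ has a neighbor outside $C$, so $E|N(I_0)|\ge k/2$, while $E|I_0|=\alpha/2$. Jensen's inequality gives
$$E[\Phi(I_0)]\ge(3/2)^{-k/2}y^{-\alpha/2}\ge b^{-k/2}.$$
Multiplying by $2^{-k}$ completes the proof. ■

## VI. Conclusion

Repeated bipartite traps were used in [1] to show that restarts can fail. For RLS from the full cover, this kind of construction turns out to be the worst possible. Disjoint stars minimize the probability of finding a minimum cover, and they determine the exponential rate for every fixed ratio below two. The resulting bases are smaller than those of problem-specific randomized branching at every tabulated ratio from 1.2 to 1.9.

For the (1+1)-EA, restarts alone give a running time that is single-exponential in $k$ on all graphs. The bases in Theorem 5 are not claimed to be optimal, and the tradeoff between restarts and approximation remains open for this algorithm. Its answer may depend on the length of the runs, since the (1+1)-EA escapes from a star of constant size in polynomial time.
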